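# Learning Random Hierarchies Requires Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Random Hierarchy Model is a random grammar with $L$ levels, $v$ symbols and $m$ synonyms per symbol, whose sentences have length $d=s^L$. It was conjectured that deep networks learn it from about $m^L$ samples, whereas two-layer networks need about $m^d$. The first half of this conjecture was recently proved. We settle the second half for the square loss, when $s$ is fixed, $v$ is large and $m=v^{\mu+o(1)}$. The smallest two-layer network that improves appreciably on a constant prediction has norm $m^{d^{\alpha+o(1)}}$, and this is also the sample complexity of training with weight decay. The exponent $\alpha\in(0,1]$ is the value of a graph-cut problem. The separation therefore holds for every $\mu>0$, but the conjectured exponent $\alpha=1$ is correct only when $\mu=s-1$.

## 1 Introduction

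A common explanation for the success of deep networks is that data are built from parts, that parts have interchangeable versions, and that each layer learns one level of these equivalences. Cagnetta et al. [5] introduced the Random Hierarchy Model to test this explanation. In their experiments deep networks needed about $m^L$ samples per category, while two-layer networks needed a sizeable fraction of all possible sentences. Ren et al. [12] formulate the resulting conjecture as a gap between $m^L$ and $m^{s^L}$. They prove its positive half, for convolutional networks trained layer by layer on non-degenerate instances. To our knowledge the negative half has remained open.

We prove a result in two parts. The first part shows that a two-layer network of norm at most $m^{d^{\alpha-\eta}}$ is essentially no better than a constant, whatever its width and however it is trained. The second part shows that a network of norm $m^{d^{\alpha+\eta}}$ is almost perfect. The vocabulary only has to exceed a constant, so the result covers the regime in which $v,m,s$ are fixed and $m^L$ is polynomial in $d$.

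One step of our proof resembles an idea of Laurent, von Brecht and Bresson [9], who studied a vocabulary partitioned at random into concepts. They showed that features chosen *before* the partition is drawn cannot beat a kernel obtained by averaging over partitions, and they evaluated this kernel through a graph-cut problem. A two-layer network chooses its features afterwards, so their argument does not apply to it directly. A random hierarchy, however, is a stack of independent partitions, and whatever is determined by the lower levels is fixed before the next partition is drawn. We can therefore average one level at a time. This leads to a different graph-cut problem, and its value is the exact exponent.

Section 2 describes the data model and Section 3 states the main results. Section 4 treats sample complexity, other losses and deeper networks. Section 5 outlines the proofs, which are given in full in the appendix.

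**Related work.** Mossel [11] proposed generative models on trees as a way to separate deep from shallow algorithms. The lower bounds closest to ours concern broadcasting on trees. Koehler and Mossel [8] showed that, for chains that mix exactly in finitely many steps, polynomials of degree $d^c$ fail and Gaussian kernel regression needs $\exp(d^{c})$ samples. Huang and Mossel [7] extended the degree bound to chains below the Kesten–Stigum threshold. In those models the children of a node are conditionally independent and the channel is fixed, and neither property holds here. Those results also leave the best exponent $c$ undetermined and do not treat trained hidden units. Recent depth separations for other hierarchical targets appear in [4, 13].

Several tools are borrowed. The task-averaged similarity goes back to Baxter [3], and Fourier expansions are a classical way to study two-layer networks [1]. Our amplification step is a version of dual block composition [10, 15, 16], with an error-correcting factor in the spirit of Sherstov [14].

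## 2 The Data Model

Consider first an example with $v=3$ symbols and $L=2$ levels. At each level, every symbol can be rewritten in $m=2$ ways as a string of $s=2$ symbols:

| | symbol 1 | symbol 2 | symbol 3 |
|---|---|---|---|
| level 2 | 12 or 33 | 21 or 13 | 22 or 31 |
| level 1 | 11 or 23 | 12 or 31 | 22 or 32 |

The label 2 may generate $2\to 13\to 2322$. No string occurs twice in a row of the table, so the sentence determines its label.

In fact the two middle words of 2322 suffice. The second word forces the first latent symbol to be 1, and the third word leaves 1 or 3 for the other latent symbol. Since 11 is not a rule at level 2, the latent string is 13 and the label is 2. Our results show that shortcuts of this kind govern the complexity of two-layer networks.

In general, let $V=\{1,\dots,v\}$, $s\ge2$ and $m\le v^{s-1}$. A *table* is an injective map $R:V\times\{1,\dots,m\}\to V^s$, and the strings $R(a,1),\dots,R(a,m)$ are the *rules* of $a$. A *task* is a tuple
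$$\mathcal T=(R_1,\dots,R_L)$$
of independent, uniformly random tables. To generate a data point we place a uniform label $y\in V$ at the root of the complete $s$-ary tree of height $L$. A node of height $\ell$ with symbol $a$ then writes on its children one of the rules of $a$ in $R_\ell$, chosen uniformly and independently. The leaves form the sentence $\mathbf x\in V^d$, where $d=s^L$.

We identify $\mathbf x$ with its one-hot encoding. A two-layer network is a function
$$f_\theta(\mathbf x)=\sum_k \mathbf o_k\,\max\{0,\langle \mathbf w_k,\mathbf x\rangle+\beta_k\},\qquad \mathbf o_k\in\mathbb R^v,$$
of arbitrary finite width, and $\|\theta\|$ is the Euclidean norm of all its parameters. Given a task, we define
$$\mathrm{loss}(f)=\mathbb E\,\|f(\mathbf x)-\mathbf e_y\|^2,\qquad \mathrm{size}(\mathcal T)=\inf\{\|\theta\|:\mathrm{loss}(f_\theta)\le 1/2\}.$$
The best constant function has loss $1-1/v$.

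Throughout, $s$ is fixed and $m=m(v)$ satisfies
$$\log m/\log v\to\mu\in(0,s-1]\qquad\text{as }v\to\infty.$$
Constants may depend on $s$ and on the sequence $m(\cdot)$.

## 3 Statement and Discussion of Main Results

We start with two concrete cases of the main theorem.

**Theorem 1.** *Let $s=2$. As $\min(v,L)\to\infty$, with probability tending to one,*
$$\mathrm{size}(\mathcal T)=m^{d^{\,1+o(1)}}\ \text{ if } m=v,\qquad\quad \mathrm{size}(\mathcal T)=m^{d^{\,\alpha+o(1)}}\ \text{ if } m=\lfloor\sqrt v\rfloor,$$
*where $\alpha=\log_2\frac{1+\sqrt5}{2}=0.694\ldots$*

In both cases two-layer networks need a size far beyond any polynomial in $d$. In the second case this size is nevertheless much smaller than the number $vm^{d-1}$ of sentences.

**Interpretation:** It helps to see first what the argument of [9] gives without modification.

**Theorem 2.** *Let $m=v^{s-1}$. Fix a feature map, and a label-blind rule for breaking ties, before the task is drawn. The nearest neighbor classifier with $n_{\rm tr}$ independent training points has expected accuracy at most $n_{\rm tr}/v^d+L/v$.*

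*Proof.* Every table is a bijection, so the sentences are uniform on $V^d$ and independent of the task. The expected accuracy is thus the mean of
$$K^\star(\mathbf x,\mathbf x')=\mathbb P_{\mathcal T}[\mathbf x\text{ and }\mathbf x'\text{ have the same label}]$$
at the test point and its neighbor. A random table gives two distinct strings the same parent with probability $(m-1)/(v^s-1)\le1/v$. Revealing the tables from the bottom up, we get $K^\star(\mathbf x,\mathbf x')\le L/v$ whenever $\mathbf x\ne\mathbf x'$. The test point lies in the training set with probability at most $n_{\rm tr}/v^d$. ∎

For smaller $m$ most strings are ungrammatical, and a few words can reveal the label. The following count suggests how many are needed. Take the subtree spanned by the words that are read. Let $U$ be a connected set of its internal nodes that contains the root, and let $\partial U$ be the set of edges of the subtree that leave $U$. A wrong label has $m^{|U|}$ ways of choosing rules in $U$. Each reproduces the symbols across $\partial U$ with probability about $v^{-|\partial U|}$. To exclude that label we should therefore require
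$$|\partial U|>\mu|U|\qquad\text{for every such }U.\tag{1}$$

**Main Theorem:** Consider rooted trees in which every node has at most $s$ children and all leaves are at depth $\ell$. Let $N_\ell$ be the smallest number of leaves of such a tree satisfying (1), and set
$$\kappa=\lim_{\ell\to\infty}N_\ell^{1/\ell},\qquad \alpha=\log_s\kappa.$$
We show in Appendix A that the limit exists, that $1+\mu\le\kappa\le\lceil1+\mu\rceil$, and that $\alpha=1$ if and only if $\mu=s-1$.

**Theorem 3 (Main Theorem).** *For every $\eta\in(0,\alpha)$ there are $v_0$ and $L_0$ such that, for all $v\ge v_0$ and $L\ge L_0$, the following hold with probability at least $1-d^{-\eta/10}$ over the task.*

*(i) Every two-layer network with $\|\theta\|\le m^{d^{\alpha-\eta}}$ has loss at least $1-1/v-1/d$.*

*(ii) Some two-layer network whose width and norm are at most $m^{d^{\alpha+\eta}}$ has loss at most $d^{-\eta/10}$.*

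For $s=2$ and $\mu=1/2$ the $N_\ell$ are the Fibonacci numbers, so Theorem 1 follows. When $\mu=s-1$ and the depth is fixed, we obtain the conjectured scaling up to a constant in the exponent.

**Theorem 4.** *Let $\mu=s-1$ and fix $L\ge7$. As $v\to\infty$, with probability tending to one,*
$$m^{d/(40s^5)}\le\mathrm{size}(\mathcal T)\le m^{d}.$$

These results have three limitations. The constant $v_0$ is large and we do not estimate it. The lower bounds concern the norm of a network, so they say nothing about narrow networks with unrestricted weights. Finally, we bound the classification accuracy of a network only under a margin condition, stated below.

## 4 Sample Complexity, Other Losses and Deeper Networks

Part (i) applies to every training procedure. For example, $T$ gradient steps of length at most $\Delta$, from an initialization of norm at most $\Delta$, fail as long as $(T+1)\Delta\le m^{d^{\alpha-\eta}}$.

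With weight decay we can count samples without limiting the training time. Given $n_{\rm tr}$ independent samples, fix a width of at least $n_{\rm tr}$ and let $\hat\theta$ be any global minimizer of
$$\frac1{n_{\rm tr}}\sum_i\|f_\theta(\mathbf x_i)-\mathbf e_{y_i}\|^2+\lambda\|\theta\|^2.$$

**Theorem 5.** *Let $\eta\in(0,\alpha)$, let $v$ be large enough, and let $L\to\infty$. If $n_{\rm tr}\le m^{d^{\alpha-\eta}}$ then, with probability tending to one, $\mathrm{loss}(f_{\hat\theta})\ge1-1/v-1/d$ for every $\lambda>0$. If $n_{\rm tr}\ge m^{d^{\alpha+\eta}}$ then $\mathrm{loss}(f_{\hat\theta})\to0$ in probability for a suitable $\lambda$.*

Part (i) comes from a more general inequality. A *product function* has the form $h(\mathbf x)=\prod_i h_i(x_i)$, with $h_i:V\to\mathbb C$ and $|h_i|\le1$. Let $\|g\|_*$ be the infimum of $\sum_k|c_k|$ over all expansions $g=\sum_kc_kh^{(k)}$ in product functions. This norm is submultiplicative. For $f:V^d\to\mathbb R^v$ we write
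$$\|f\|_*=\max_a\|f_a\|_*,\qquad \|f\|_2^2=\mathbb E\|f(\mathbf x)\|^2,\qquad \mathrm{corr}(f)=\mathbb E\Big[f_y(\mathbf x)-\frac1v\sum_af_a(\mathbf x)\Big].$$

**Theorem 6.** *Let $\eta\in(0,\alpha)$, and let $v$ and $L$ exceed constants depending on $\eta$. With probability at least $1-1/d$, every $f:V^d\to\mathbb R^v$ satisfies*
$$\mathrm{corr}(f)\le d^{-1/\eta}\,\|f\|_2+m^{-d^{\alpha-\eta}}\,\|f\|_*.\tag{2}$$

**Corollary 1.** *Suppose that (2) holds with $\eta<\alpha/3$, and that $L$ is large.*

*(a) Logits $f$ with $\|f\|_2\le d^{1/\eta-1}$ and $\|f\|_*\le m^{d^{\alpha-2\eta}}$ have cross-entropy at least $\log v-2/d$.*

*(b) Let $0<\vartheta\le1$. Suppose that $f$ maps grammatical sentences into $[0,1]^v$ and that $v\vartheta^{-2}\log(vd)\log(2+\|f\|_*)\le d^{\alpha-2\eta}$. Then $f$ classifies correctly with margin $\vartheta$ with probability at most $1/v+O(1/d)$.*

*(c) Consider a ReLU layer followed by $k$ layers with activation $z\mapsto z^2$ and a linear readout, with widths and parameters bounded by $\exp(d^\eta)$. If $k\le(\alpha-3\eta)\log_2d$, the loss is at least $1-1/v-1/d$.*

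For $s=2$ and $m=v$, part (c) requires $(1-3\eta)L$ layers. This is nearly optimal. The one-hot code of a parent is quadratic in the codes of its children, so $L$ quadratic layers of width $O(dv^2)$ compute the label exactly.

## 5 Proof Outline — Averaged Kernels and Masks

We cut the hierarchy into *blocks* of $b$ levels, with $b$ a large constant. The lower bound has two ingredients.

The first concerns a single block. Each symbol induces an inner product on the low-degree polynomials of its descendants. The Gram matrix of a parent is an average, over its $m$ rules, of matrices that were fixed before those rules were drawn. We can therefore compare it with its mean over all tables. Iterating this comparison reproduces condition (1). It shows that all symbols at the top of a block induce nearly the same inner product on polynomials of degree $D\approx\kappa^b$.

The second ingredient combines the blocks. A *mask* is a small reweighting of the distribution of each category, after which no product function distinguishes two categories by more than $\gamma$. One typical block provides a mask with $\gamma=m^{-1/5}$. Each further typical block can replace $\gamma$ by about $\gamma^D$ while keeping the reweighting small. After about $L/b$ blocks we reach $\gamma\approx m^{-\kappa^L}$. A neuron is a combination of product functions whose coefficients are controlled by its weights, so the mask defeats learned neurons as well as fixed ones.

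For the upper bound we evaluate, in each block, only the leaves of a tree that satisfies (1) with some slack. If they leave the top symbol ambiguous, we evaluate the whole block. This gives a decision tree of expected depth about $\kappa^L$, and each of its branches is one neuron.

# Appendix

Section A studies the graph-cut problem and Section B studies a single block. Section C proves the lower bounds and Section D the upper bounds. Section E proves Theorem 5 and Corollary 1.

We write $Q(f)$ for the integral of $f$ against a measure $Q$. The rules of any fixed set of symbols are a uniform sample without replacement from $V^s$. The Hoeffding and Chernoff bounds remain valid for such samples [6, Theorem 4]. We also use the following consequence of [17, Theorem 2.2].

**Matrix Chernoff bound.** *Take a finite family of symmetric $r\times r$ matrices $0\preceq G\preceq MI$ with mean $I$. The average $\hat G$ of $n$ of them, sampled without replacement, satisfies*
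$$\mathbb P\big[\|\hat G-I\|>t\big]\le2r\exp\big(-n\min(t,t^2)/(3M)\big)\qquad\text{for all }t>0.\tag{3}$$

## A Properties of the Graph-Cut Problem

Let $[x]=\min(1,\max(0,x))$. Given a set $S$ of leaves of a complete $s$-ary tree, define the *information* $\iota$ to be $1$ on $S$ and $0$ on the other leaves. At an internal node $\nu$, set
$$\iota(\nu)=\Big[\sum_{\nu'\text{ child of }\nu}\iota(\nu')-\mu\Big].\tag{4}$$
We write $\iota_\mu(S)$ for the value at the root.

**Lemma 1.** *$N_\ell$ is the smallest size of a set $S$ of leaves of the complete tree of height $\ell$ with $\iota_\mu(S)>0$.*

*Proof.* On a subtree with all its leaves at depth $\ell$, put $\iota'=1$ at the leaves and $\iota'(\nu)=\min(1,\sum\iota'(\nu')-\mu)$ elsewhere, summing over children in the subtree. Unrolling the recursion gives
$$\iota'(\text{root})=\min\Big(1,\ \min_U\big(|\partial U|-\mu|U|\big)\Big).$$
Hence (1) is equivalent to $\iota'(\text{root})>0$. If $S$ is the leaf set of the subtree, then $\iota\ge\iota'$. Conversely, suppose $\iota_\mu(S)>0$, and keep the nodes whose entire path to the root has positive information. They form a subtree whose leaves lie in $S$ and on which $\iota'=\iota$. ∎

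**Lemma 2.** *The limit $\kappa$ exists, $N_\ell\le\kappa^\ell$, and $1+\mu\le\kappa\le\lceil1+\mu\rceil$. If $\mu=s-1$ then $N_\ell=s^\ell$, and otherwise $\kappa<s$. If $s=2$ and $\mu=1/2$ then $\kappa=(1+\sqrt5)/2$.*

*Proof.* Suppose $\iota_\mu(S)>0$ in height $\ell+\ell'$. By monotonicity of (4), at least $N_{\ell'}$ nodes of height $\ell$ have positive information. Each lies above at least $N_\ell$ elements of $S$. Thus $N_{\ell+\ell'}\ge N_\ell N_{\ell'}$, and Fekete's lemma gives the first two claims.

The inequality $[x-\mu]\le x/(1+\mu)$, valid for $x\ge0$, gives $N_\ell\ge\mu(1+\mu)^{\ell-1}$. A complete $\lceil1+\mu\rceil$-ary subtree has information $1$ everywhere, which gives the upper bound.

If $\mu=s-1$, all values are $0$ or $1$, and a node has value $1$ only if all its children do. If $\mu<s-1$, omit a single leaf. Along its path the information grows by $s-1-\mu$ per level, and so reaches $1$ at some height $\ell$. Iterating this pattern gives $N_{k\ell}\le(s^\ell-1)^k$.

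For $s=2$ and $\mu=1/2$ the values are $0$, $1/2$ and $1$. Let $N'_\ell$ be the number of leaves needed for the value $1$. Then $N_0=N_0'=1$ and
$$N_{\ell+1}=\min(N'_\ell,2N_\ell),\qquad N'_{\ell+1}=N_\ell+N'_\ell.$$
By induction $N'_\ell\le2N_\ell$, so this is the Fibonacci recursion. ∎

The upper bound needs sets with full information and some slack. They cost only a constant factor more.

**Lemma 3.** *Suppose $\kappa<s$. There is a constant $C$ such that, for infinitely many heights $b$, some set $S$ with $|S|\le C\kappa^b$ satisfies $\iota_{\mu'}(S)=1$ for some $\mu'>\mu$.*

*Proof.* Let $\iota^*=\mu/(s-1)<1$. Choose $t$ with $\kappa^{t+1}<s^t$, and put $c=\mu/(s^2t)$. Infinitely many $\ell$ satisfy $N_\ell<s^tN_{\ell-t-1}$, since otherwise $\kappa^{t+1}\ge s^t$. Take such an $\ell$ and an optimal set from Lemma 1. The root has a child $\nu$ with $\iota(\nu)>\mu/s$.

We claim that some node at most $t$ levels below $\nu$ has information above $\iota^*+c$. Suppose not. Within these levels, each child of a node with information $x>0$ then has information at least
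$$x+\mu-(s-1)(\iota^*+c)=x-(s-1)c.$$
So all $s^t$ descendants $t$ levels below $\nu$ have positive information. This forces $N_\ell\ge s^tN_{\ell-t-1}$, a contradiction.

We have found at most $\kappa^\ell$ leaves, in a tree of height at least $\ell-t-1$, with information above $\iota^*+c$. Attach a copy of this tree to each leaf of a complete tree of height $t'$, where $s^{t'-1}c\ge1$. The map $x\mapsto sx-\mu$ multiplies the distance to $\iota^*$ by $s$, so the children of the new root have information $1$. At the root the bracket in (4) contains $s-\mu>1$. By continuity, the value $1$ survives a small increase of $\mu$. ∎

## B Analysis of a Single Block

A block of $b$ consecutive tables has the law of a task with $b$ levels. In this section $b$ and $B=s^b$ are fixed, and $v\to\infty$. Let $Q^\ell_a$ be the law of the $s^\ell$ leaves below a node of height $\ell$ with symbol $a$. Let $\bar Q^\ell$ be its average over $a$, and write $Q_a=Q_a^b$.

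A function has *degree* at most $D$ if it is a sum of functions of at most $D$ coordinates. On $V^B$ these form a space of dimension at most $(Bv+1)^D$.

### B.1 Low-Degree Polynomials

**Definition 1.** A block is *$(D,\varepsilon)$-hiding* if there are real functions $u_a$ on $V^B$, with $Q_a(u_a)=0$ and $Q_a(u_a^2)\le\varepsilon^2$, such that $Q_a((1+u_a)f)$ does not depend on $a$ whenever $f$ has degree at most $D$.

**Lemma 4.** *Let $D<N_{b-1}$ and $0<\varepsilon<1$. A block is $(D,\varepsilon)$-hiding with probability tending to one.*

*Proof.* Let $\Lambda_\ell(k)$ be the least constant such that $Q^\ell_a(f^2)\le\Lambda_\ell(k)\,\bar Q^\ell(f^2)$ for all $a$ and all real $f$ of degree at most $k$. We always have $\Lambda_\ell(k)\le v$. Let $I_\ell(k)$ be the maximum of $\iota_\mu(S)$ over sets with $|S|\le k$ in height $\ell$. By (4),
$$I_{\ell+1}(k)=[J-\mu],\qquad\text{where }J=\max_{k_1+\dots+k_s\le k}\ \sum_jI_\ell(k_j).$$
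We prove by induction on $\ell$ that, in probability,
$$\Lambda_\ell(k)\le v^{I_\ell(k)+o(1)}\qquad\text{for all }k\le D.\tag{5}$$
For $\ell=0$ this holds because $\Lambda_0(0)=1$ and $I_0(k)=1$ for $k\ge1$.

Condition on the first $\ell$ tables. For $\mathbf z\in V^s$ let $\pi_{\mathbf z}=\bigotimes_jQ^\ell_{z_j}$. The average of these measures is $\pi=(\bar Q^\ell)^{\otimes s}$. Let $F\subset L^2(\pi)$ be the space of functions of degree at most $k$, and let $G_{\mathbf z}$ be the Gram matrix of $\pi_{\mathbf z}$ in an orthonormal basis of $F$. These matrices have mean $I$.

To bound them, let $W_i\subset L^2(\bar Q^\ell)$ consist of the functions of degree at most $i$ that are orthogonal to all functions of lower degree. Then $F$ is the orthogonal sum of the spaces $W_{k_1}\otimes\dots\otimes W_{k_s}$ with $\sum k_j\le k$. On each summand the quadratic form of $\pi_{\mathbf z}$ is a tensor product, so it is at most $\prod_j\Lambda_\ell(k_j)$ times that of $\pi$. The triangle and Cauchy–Schwarz inequalities give $G_{\mathbf z}\preceq MI$, where
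$$M=\sum_{k_1+\dots+k_s\le k}\ \prod_j\Lambda_\ell(k_j)\le v^{J+o(1)}.$$

Now draw the next table. The Gram matrix $G(a)$ of $Q_a^{\ell+1}$ is an average of $m$ sampled matrices $G_{\mathbf z}$. The Gram matrix $\bar G$ of $\bar Q^{\ell+1}$ is an average of $vm$ of them. Their dimension is polynomial in $v$.

If $J\ge1+\mu$, then $I_{\ell+1}(k)=1$ and (5) is trivial. If $J<1+\mu$, then $vm/M$ exceeds a positive power of $v$, and (3) gives $\bar G\succeq I/2$ with probability tending to one. For any fixed $\zeta>0$, apply (3) again with $t=v^{I_{\ell+1}(k)+\zeta}$. Since $mt/M\ge v^{\zeta-o(1)}$, a union bound gives $G(a)\preceq(1+t)I$ for all $a$. Hence $\Lambda_{\ell+1}(k)\le2(1+t)$, which proves (5).

Finally take $\ell=b-1$ and $k=D$. Lemma 1 gives $J=0$, so $M=v^{o(1)}$. By (3), with probability tending to one, $\|G(a)-I\|\le\varepsilon/2$ for all $a$. Define $u_a\in F$ by $1+u_a=G(a)^{-1}1$. Then $Q_a((1+u_a)f)=\pi(f)$ for all $f\in F$, and in particular $Q_a(u_a)=0$. Moreover
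$$Q_a(u_a^2)\le\big\|(I-G(a))^2G(a)^{-1}\big\|\le\varepsilon^2.\qquad∎$$

### B.2 Product Functions

**Definition 2.** A block is *mixing* if $|Q_a(h)-Q_{a'}(h)|\le m^{-1/5}$ for all $a,a'$ and all product functions $h$.

**Lemma 5.** *If $(b-1)\mu>2$, a block is mixing with probability tending to one.*

*Proof.* Put $t=m^{-1/4}$ and $E_1=tv/(6s^2)$. Call a function from $V$ to the unit disc *$(r,E)$-flat* if, outside at most $E$ symbols, it is within $r$ of a single point of the disc. For a tuple $g=(g_1,\dots,g_s)$ of functions from $V$ to the disc, let $Tg(a)$ be the average of $\prod_jg_j(z_j)$ over the rules $\mathbf z$ of $a$. With probability tending to one, each table has the following two properties.

(a) $Tg$ is $(t,E_1)$-flat for every $g$.

(b) For every $A\subset V$ with $|A|\le sE_1$, at most $|A|/\sqrt m$ symbols have more than $tm$ rules that meet $A$.

For (a), round the values of $g$ to a $t/(2s)$-net of the disc with $O(s^2/t^2)$ points. This changes $Tg$ by at most $t/2$. For rounded $g$, let $c$ be the product of the means of the $g_j$. Suppose $|Tg-c|>t/2$ on more than $E_1$ symbols. Then there are $\omega\in\{\pm1,\pm i\}$ and a set $A'$ of more than $E_1/4$ symbols on which $\mathrm{Re}\,\omega(Tg-c)>t/4$. For fixed $g,\omega,A'$, Hoeffding's inequality bounds the probability of this by
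$$\exp(-m|A'|t^2/32)\le\exp\big(-vm^{1/4}/(768s^2)\big).$$
There are only $\exp(O(v\log m))$ choices of $g,\omega,A'$.

For (b), fix $A$ of size $k\ge1$ and $A'$ of size $\lceil k/\sqrt m\rceil$. A uniform string meets $A$ with probability at most $sk/v\le t/6$. By Chernoff's bound, the probability that at least $tm|A'|$ rules of $A'$ meet $A$ is at most $2^{-tm|A'|}\le2^{-km^{1/4}}$. The union bound $\sum_{k\ge1}v^{2k}2^{-km^{1/4}}$ tends to zero.

Now fix $h$. At each node, consider the conditional expectation of the factors of $h$ below it, as a function of its symbol. This function is obtained by applying $T$ to the functions of the children. At height one it is $(t,E_1)$-flat by (a).

If the children are $(r,E)$-flat with $E\le E_1$, apply (b) to the union of their exceptional sets. It shows that the parent is $(sr+2t,\,sE/\sqrt m)$-flat. At the root the number of exceptions is therefore at most $v(s/\sqrt m)^{b-1}<1$, and the oscillation is at most $2(2s)^bt\le m^{-1/5}$ for large $v$. ∎

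### B.3 Decoding from a Subset of the Leaves

**Lemma 6.** *Suppose $\iota_{\mu'}(S)=1$ for some $\mu'>\mu$. Draw a block and generate a sentence from a fixed symbol $a$. With probability tending to one, no other symbol generates a sentence with the same restriction to $S$.*

*Proof.* We compute $\iota$ with the parameter $\mu'$. Give each leaf in $S$ the list consisting of its symbol, and each other leaf the list $V$. A rule *matches* at a node if each of its entries lies in the list of the corresponding child. The list of the node consists of the symbols that have a matching rule. Every list contains the true symbol, and it suffices to show that the list of the root is a singleton.

Distinct symbols use distinct, uniformly sampled strings. By descending induction, the symbols within each level of the tree are therefore distinct with probability $1-o(1)$. Condition on such a derivation, including the indices of the rules used. The tables remain independent, and each is a uniform injection with at most $B$ prescribed values.

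We show by induction on the height that, with probability $1-o(1)$, every node $\nu$ has two properties:

- its list has size at most $v^{1-\iota(\nu)}$;
- if $\iota(\nu)>0$, its list contains the symbol of no other node of the same height.

Both hold at the leaves, and both are trivial if $\iota(\nu)=0$. Otherwise, let $J>\mu'$ be the total information of the children. Their lists depend only on the derivation and the lower tables. A rule used at another node does not match, by the second property for a child with positive information. Each unused rule matches with probability at most $v^{s-J}/(v^s-B)\le2v^{-J}$.

The expected number of unused matches is thus at most $2mv^{1-J}=o(v^{1-\iota(\nu)})$. By Markov's inequality there are fewer than $v^{1-\iota(\nu)}/2$ of them with probability $1-o(1)$, and hence none if $\iota(\nu)=1$. This gives the first property. Among the rules of the other nodes' symbols, the expected number of matches is at most $2Bmv^{-J}=o(1)$. This gives the second. ∎

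## C Lower Bound for Two-Layer Networks

### C.1 Neurons and Masks

**Lemma 7.** *A ReLU neuron whose preactivation is bounded by $A$ in absolute value on $V^d$ has $\|\cdot\|_*\le A$. Consequently $\|f_\theta\|_*\le\sqrt d\,\|\theta\|^2$.*

*Proof.* On $[-A,A]$ the ReLU agrees with the $4A$-periodic extension of the tent $\max(0,A-|z-A|)$. A centered tent has nonnegative Fourier coefficients, which sum to its peak value $A$. Each Fourier mode, evaluated at the preactivation, is a product function. This proves the first claim. For the second, take $A=\sqrt{d+1}\,(\|\mathbf w_k\|^2+\beta_k^2)^{1/2}$ and use the inequality of arithmetic and geometric means. ∎

**Definition 3.** Fix a task and a height, and let $P_a$ be the law of the words below a node of that height with symbol $a$. A *$(\delta,\gamma)$-mask* is a family of real functions $\xi_a$, with $P_a(\xi_a)=0$ and $P_a(\xi_a^2)\le\delta^2$, such that the signed measures $\tilde P_a=(1+\xi_a)P_a$ satisfy
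$$|\tilde P_a(h)-\tilde P_{a'}(h)|\le\gamma$$
for all $a,a'$ and all product functions $h$.

**Lemma 8.** *A $(\delta,\gamma)$-mask at height $L$ implies $\mathrm{corr}(f)\le\delta\|f\|_2+\gamma\|f\|_*$ for all $f$. This inequality in turn implies*
$$\mathrm{loss}(f)\ge1-1/v-\delta^2-2\gamma(\|f\|_*+1).\tag{6}$$

*Proof.* Let $\mathbf t=\mathbf e_y-\mathbf 1/v$, so that $\|\mathbf t\|^2=1-1/v$ and $\mathrm{corr}(f)=\mathbb E\langle f,\mathbf t\rangle$. We have
$$\mathbb E\big[(1+\xi_y)\langle f,\mathbf t\rangle\big]=\frac1{v^2}\sum_{a,a'}\big(\tilde P_a(f_a)-\tilde P_{a'}(f_a)\big)\le\gamma\|f\|_*,$$
and $|\mathbb E[\xi_y\langle f,\mathbf t\rangle]|\le\delta\|f\|_2$. This proves the first claim. For $g=f-\mathbf 1/v$ we have $\mathrm{loss}(f)=\|g\|_2^2-2\,\mathrm{corr}(g)+1-1/v$. Apply the first claim to $g$ and minimize over $\|g\|_2$. ∎

### C.2 Carrying a Mask Through a Block

**Lemma 9.** *Let $K=4(B+1)3^B$, $\varepsilon\le K^{-2}$ and $D\ge1$. Suppose there is a $(\delta,\gamma)$-mask at the bottom of a block, with $\delta\le2\varepsilon$ and $\gamma\le1$. Then at the top of the block there is*

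- *(pass) a $(K\delta,K\gamma)$-mask.*

*If the block is $(D,\varepsilon)$-hiding, there are also*

- *(shrink) a $(\delta/K,K\gamma)$-mask;*
- *(boost) a $(2\varepsilon,K\gamma^D)$-mask.*

*Proof.* Given the top symbol $a$, the bottom symbols $\mathbf z\in V^B$ have law $Q_a$. They are determined by the words, and given $\mathbf z$ the $B$ subtrees are independent. Let $\xi^{(i)}$ denote $\xi_{z_i}$ evaluated on the $i$-th subtree, and let $\xi^J=\prod_{i\in J}\xi^{(i)}$ for $J\subset\{1,\dots,B\}$. Define
$$X=\prod_i(1+\xi^{(i)})=\sum_J\xi^J,\qquad Y=\sum_i\xi^{(i)}\prod_{j\ne i}(1+\xi^{(j)})=\sum_J|J|\,\xi^J.$$
The three new densities are
$$\rho_{\rm pass}=X,\qquad\rho_{\rm shrink}=X-(1+u_a)Y,\qquad\rho_{\rm boost}=(1+u_a)(X-Y).$$

*Size of the reweighting.* Given $\mathbf z$, the $\xi^J$ are orthogonal and have norm at most $\delta^{|J|}$. In particular all three densities have mean one. Put $\sigma=B\delta^2\le1$. Using $\binom Bk\delta^{2k}\le\sigma^k/k!$, we get
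$$\mathbb E[(X-1)^2|\mathbf z]\le2\sigma,\qquad\mathbb E[Y^2|\mathbf z]\le6\sigma,\qquad\mathbb E[(X-Y-1)^2|\mathbf z]\le3\sigma^2.$$
The last bound holds because the terms with $|J|=1$ cancel. It follows that
$$\begin{aligned}
\|\rho_{\rm pass}-1\|_2&\le\sqrt{2B}\,\delta\le K\delta,\\
\|\rho_{\rm shrink}-1\|_2&\le\sqrt3\,B\delta^2+\varepsilon\sqrt{6B}\,\delta\le6B\varepsilon\delta\le\delta/K,\\
\|\rho_{\rm boost}-1\|_2&\le\varepsilon+2\sqrt3\,B\delta^2\le\varepsilon+14B\varepsilon^2\le2\varepsilon.
\end{aligned}$$

*Action on product functions.* Let $h=\prod_ih^{(i)}$, where $h^{(i)}$ is a product function on the $i$-th subtree. By Definition 3 we can write $\tilde P_z(h^{(i)})=c_i+\psi_i(z)$, with $|c_i|\le2$ and $|\psi_i|\le\gamma$. The function $e_i(z)=P_z(\xi_zh^{(i)})$ is bounded by one. We have
$$\mathbb E[Xh|\mathbf z]=\prod_i\big(c_i+\psi_i(z_i)\big),\qquad\mathbb E[Yh|\mathbf z]=\sum_ie_i(z_i)\prod_{j\ne i}\big(c_j+\psi_j(z_j)\big).$$

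Expand both expressions. The terms with at least $k$ factors $\psi$ total at most $3^B\gamma^k$ in the first and $B3^B\gamma^k$ in the second. In particular, the first expression is within $3^B\gamma$ of a constant.

The terms with fewer than $D$ factors $\psi$ have degree at most $D$. Their integrals against $(1+u_a)Q_a$ therefore do not depend on $a$. Since $Q_a(|1+u_a|)\le2$, the value of $\mathbb E[\rho h|a]$ varies with $a$ by at most
$$2\cdot3^B\gamma,\qquad2\cdot3^B\gamma+4B3^B\gamma^D,\qquad4(B+1)3^B\gamma^D$$
in the three cases. ∎

### C.3 Conclusion of Proof

When $v$ is fixed and $L$ grows, a positive fraction of the blocks are atypical. We pass through each of them and pay for it with an earlier shrink.

*Proof of Theorem 6.* Put $\tau=\eta/24$. By Lemma 2 we can choose $b$ so large that $D=N_{b-1}-1$ and the constant $K$ of Lemma 9 satisfy
$$D\ge\max(2,B^{\alpha-\eta/4}),\qquad(b-1)\mu>2,\qquad K^\tau\ge B^{2/\eta}.$$
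Let $\varepsilon=K^{-2}$. Call a block *good* if it is mixing and $(D,\varepsilon)$-hiding. By Lemmas 4 and 5, for large $v$ the probability $p$ that a block is bad satisfies $2p^\tau\le B^{-2}$.

Let $n=\lfloor L/b\rfloor\ge1$, and divide the top $nb$ levels into blocks numbered $1,\dots,n$ from the bottom. The blocks are independent. The probability that more than $\tau n$ are bad is thus at most $2^np^{\tau n}\le B^{-2n}\le1/d$. Assume from now on that at most $\tau n$ are bad.

*Assigning the operations.* Set $k_n=\lceil\tau n\rceil$ and go down the hierarchy. Block $t$ is marked

- pass if it is bad, and then $k_{t-1}=k_t+1$;
- shrink if it is good and $k_t>0$, and then $k_{t-1}=k_t-1$;
- boost if it is good and $k_t=0$, and then $k_{t-1}=0$.

The counter is never negative, so at most $3\tau n+1$ blocks are not boosts.

*Choosing the starting block.* Let $\Sigma_t$ be the number of boosts minus the number of other blocks among blocks $1,\dots,t$. Then $\Sigma_0=0$, and $\Sigma_n\ge(1-6\tau)n-2>0$ for large $L$. Let $t_0$ be the last index at which $\Sigma$ is minimal. Block $t_0+1$ is marked boost, so it is good. Among the blocks above it, every initial segment is at least half boosts, and there are at least $(1-6\tau)n-3$ boosts in total.

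*Building the mask.* The conditional expectation of a product function, given the symbols at the bottom of a block, is again a product function. Since block $t_0+1$ is mixing, $\xi_a=0$ is a $(0,m^{-1/5})$-mask at its top. We now apply the marked operations of Lemma 9 to the blocks above it. By construction of the counter, we may take $\delta=2\varepsilon K^{-k_t}\le2\varepsilon$ at the top of block $t$.

Let $j_i\ge i/2$ be the number of boosts among the first $i$ operations. After $i$ operations,
$$\log\frac1\gamma=D^{j_i}\Big(\frac{\log m}5-\log K\sum_{i'=1}^{i}D^{-j_{i'}}\Big)\ge D^{j_i}\Big(\frac{\log m}5-3\log K\Big)\ge D^{j_i}\,\frac{\log m}6$$
for large $v$. So $\gamma\le1$ throughout, as Lemma 9 requires.

At the root we have $\delta\le K^{-\tau n}\le B^{-2n/\eta}\le d^{-1/\eta}$. The number $j$ of boosts satisfies $D^j\ge B^{-4}d^{\alpha-\eta/2}$, so $\gamma\le m^{-d^{\alpha-\eta}}$ for large $L$. Lemma 8 gives (2). ∎

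*Proof of Theorem 3(i).* Apply Theorem 6 with $\eta/2$. By Lemma 7 and (6), the loss is at least
$$1-1/v-d^{-4/\eta}-2m^{-d^{\alpha-\eta/2}}\big(\sqrt d\,m^{2d^{\alpha-\eta}}+1\big).$$
This is at least $1-1/v-1/d$ for large $L$, uniformly in $m\ge2$. ∎

*Proof of the lower bound in Theorem 4.* Since $\mu\ge1$, Lemma 5 applies to the bottom four levels and gives a $(0,m^{-1/5})$-mask. Treat the remaining $L-4$ levels as one block, with
$$D=s^{L-5}-1\ge d/(2s^5),\qquad\varepsilon=K^{-2}.$$
By Lemmas 2, 4 and 9, with probability tending to one there is a $(2\varepsilon,Km^{-d/(10s^5)})$-mask at the root. If $\|\theta\|\le m^{d/(40s^5)}$, then Lemma 7 and (6) show that the loss is at least $1-4\varepsilon^2-o(1)>1/2$. ∎

## D Upper Bound for Two-Layer Networks

The indicator that $k\ge1$ given positions carry given symbols is a single neuron, with $k$ unit weights and bias $1-k$. Together with a one-hot output vector, its parameters have squared norm at most $d^2$.

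One neuron per sentence therefore computes the label exactly, with width at most $v^d$ and $\|\theta\|\le d\,v^{d/2}$. This proves the upper bound in Theorem 4, and Theorem 3(ii) when $\alpha=1$.

Now suppose $\alpha<1$. By Lemma 3, choose $b$ and $S$ with $|S|+1\le B^{\alpha+\eta/2}$ and $\iota_{\mu'}(S)=1$ for some $\mu'>\mu$. For large $v$, the failure probability in Lemma 6 is at most $1/B$. By symmetry it does not depend on $a$. Divide the top $nb$ levels into $n=\lfloor L/b\rfloor$ blocks, and evaluate the root by the following recursion.

1. To evaluate a node at the top of a block, first evaluate its descendants in $S$ at the bottom of the block.
2. If only one top symbol is consistent with them, return it. Otherwise evaluate all $B$ descendants and decode.
3. To evaluate a node at the bottom of the lowest block, read all the words below it. There are at most $B$ of them.

This is a decision tree that returns the correct label of every grammatical sentence. For a node at the top of a block, its symbol and the event that it is evaluated depend only on the tables and rule choices of higher blocks. Given these, an evaluated node causes on average at most $|S|+1$ evaluations at the bottom of its block. Averaging over the task and the sentence, the number of words read is at most
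$$B(|S|+1)^n\le B\,d^{\alpha+\eta/2}.$$

Let $q=d^{\alpha+3\eta/4}$, and create one neuron for each branch that returns a label after at most $q$ queries. There are at most $v^q$ such branches. The network outputs $\mathbf e_y$ when the procedure reads at most $q$ words, and zero otherwise. By Markov's inequality its loss, averaged over tasks, is at most $Bd^{-\eta/4}$. A second application shows that the loss exceeds $d^{-\eta/10}$ with probability at most $Bd^{-3\eta/20}$.

Since $v\le m^{2/\mu}$ for large $v$, the width and the norm are at most $m^{d^{\alpha+\eta}}$ for large $L$. The failure probabilities of (i) and (ii) add up to at most $1/d+Bd^{-3\eta/20}\le d^{-\eta/10}$. This completes the proof of Theorem 3. ∎

## E Proofs for Section 4

*Proof of Theorem 5.* One neuron per distinct training sentence gives zero training loss, with $\|\theta\|^2\le n_{\rm tr}d^2$. Every minimizer thus has $\|\hat\theta\|\le d\sqrt{n_{\rm tr}}$, whatever $\lambda>0$. The first claim follows from Theorem 3(i).

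For the second, put $W=m^{2d^{\alpha+\eta/2}}$ and $\lambda=1/(dW)$. Comparison with $\theta=0$ gives $\|\hat\theta\|^2\le dW$. On this ball, each output coordinate lies in $dW$ times the symmetric convex hull of the neurons with parameters of norm at most one. The symmetrization and contraction inequalities for Rademacher complexity [2] then bound the expected uniform deviation between training loss and loss by
$$O\big(v(1+d^{3/2}W)^2/\sqrt{n_{\rm tr}}\big)=o(1).$$
By Theorem 3(ii) with $\eta/2$, with probability tending to one there is a network of admissible width with squared norm at most $W$ and loss $o(1)$. Its penalty is at most $1/d$. Comparing $\hat\theta$ with it proves the claim. ∎

*Proof of Corollary 1.* (a) Jensen's inequality gives $\log\sum_ae^{f_a}\ge\log v+\frac1v\sum_af_a$. The cross-entropy is thus at least $\log v-\mathrm{corr}(f)$, and (2) applies.

(b) Let $k=\lceil8\vartheta^{-2}\log(vd)\rceil$, and consider the polynomial
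$$p(z)=\mathbb P\big[\mathrm{Bin}(k,(1+z)/2)\ge k(1/2+\vartheta/4)\big].$$
It maps $[-1,1]$ into $[0,1]$. By Hoeffding's inequality it is at most $1/(vd)$ on $[-1,0]$ and at least $1-1/(vd)$ on $[\vartheta,1]$.

Set $g_a=\prod_{a'\ne a}p(f_a-f_{a'})$. On grammatical sentences $g\ge0$ and $\sum_ag_a\le1+1/d$, so $\|g\|_2\le2$. Moreover $g_y\ge1-1/d$ whenever the margin is attained. The binomial expansion and submultiplicativity give
$$\|g\|_*\le(1+2\|f\|_*)^{kv}\le\exp(O(d^{\alpha-2\eta})).$$
Hence $\mathrm{corr}(g)\le O(1/d)$ by (2), and $\mathbb E\,g_y\le1/v+O(1/d)$, which gives the claim.

(c) Let $W=\exp(d^\eta)$, which exceeds $d$ for large $L$. By Lemma 7 the units of the first layer have $\|\cdot\|_*\le2W^2$. A quadratic layer turns a bound $Z\ge1$ into $(2W^2Z)^2$, that is, it squares $4W^4Z$. Therefore
$$\|f\|_*\le(8W^6)^{2^k}\le\exp(O(d^{\alpha-2\eta})),$$
and (6) gives the claim. ∎
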